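# Primal interior-point method for randomly perturbed banded convex problems: polylogarithmic iteration bounds

Claude

*Autonomous unpublished manuscript*

### Abstract

We prove iteration bounds that are polylogarithmic in the problem size for two classes of convex problems. Both consist of $T$ consecutively coupled stages, and their normalized data are perturbed by Gaussian noise of standard deviation $\sigma$.

For staircase programs with bounded stage sets, self-concordant stage barriers and a feasibility margin, the barrier method with one full Newton step per update reaches accuracy $\varepsilon$ in $O(\sigma^{-1}\log^{3/2}(T/(\sigma\varepsilon p)))$ iterations, except with probability $p$. The constant depends polynomially on the barrier parameter and roundness of one stage and on the inverse margin. For box-constrained minimax problems with convex quadratic functions and bounded bandwidth, noise in the constant terms alone gives a bound polynomial in $1/\sigma$ and $\log(T/(\varepsilon p))$. Both results follow from exponential off-diagonal decay of the projector that determines the Newton step.

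### Keywords

Large-scale optimization, minimax optimization, staircase programs, interior-point methods, smoothed analysis, iteration complexity.

# 1 Introduction

Consider the minimax problem

$$\text{minimize}\quad F(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad \|x\|_\infty\le1, \tag{1}$$

and the staircase convex program

$$\text{minimize}\quad \sum_{t=1}^Tc_t^\top x_t\quad\text{subject to}\quad D_tx_t+C_tx_{t+1}=b_t\ \ (1\le t<T),\quad x_t\in X_t\ \ (1\le t\le T). \tag{2}$$

We abbreviate the constraints of (2) as $Ax=b$, $x\in X$. This form contains banded linear programs with bounded variables, control problems with linear dynamics, and chained sums of maxima. Throughout, $T\ge2$, $\nu\ge1$ and $\sigma,\gamma,\varepsilon,p\in(0,1]$. Unmarked norms are Euclidean or spectral. Assumption 1 concerns (1) and Assumption 2 concerns (2).

**Assumption 1.** The variables form blocks $x_1,\dots,x_{T+1}$ of at most $w$ components. The function indices form nonempty groups $I_1,\dots,I_T$ of at most $w$ elements. For $i\in I_t$, one has $f_i=\bar f_i+\sigma g_i$, where $\bar f_i$ is a convex quadratic (possibly affine) function of $(x_t,x_{t+1})$ with $\|\nabla\bar f_i\|_1\le1$ on the box. The numbers $g_i$ are independent standard normal variables.

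**Assumption 2.** Each $X_t$ is a convex body in the unit ball with a $\nu$-self-concordant barrier $\varphi_t$. Its minimizer $x^0_t$ is known, and $\nabla^2\varphi_t(x_t^0)\preceq\gamma^{-2}I$. The matrices $D_t$ are fixed and $\|D_t\|\le1$. Each $C_t$ vanishes outside a prescribed sparsity pattern. The entries in these patterns and all entries of $b,c$ are independent normal variables with variance $\sigma^2$. Their means are arbitrary subject to $\|\bar C_t\|_F,\|\bar b_t\|,\|\bar c_t\|\le1$.

For (2), we consider realizations of the data that satisfy the following condition.

**Condition 1.** One has $\|C_t\|_F,\|b_t\|,\|c_t\|\le1$. The system $Ax=b+r$ has a solution in $X$ whenever $\max_t\|r_t\|\le\gamma$.

This condition requires neither strong convexity nor nondegeneracy of the solution. For small noise it is inherited from the mean data (Corollary 1).

The starting point of this report is the primal interior-point method of Lukšan, Matonoha and Vlček [9]. In their first group of tests, its Newton version used 1682 iterations in total with 200 variables and 1848 with 1000 variables. One of their updating procedures follows each Newton step by a reduction of the barrier parameter, using a rule that does not involve the dimension. In contrast, the short-step theory [13], [15] justifies only the factor $1-\Theta(T^{-1/2})$ on problems with $T$ stages. We ask whether sparsity can justify steps that are almost independent of the size.

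The bound of Lee and Sidford [8] is still of order $\sqrt T$ here. The algorithm of Dong, Lee and Ye [4] for small treewidth makes the iterations cheap, but their number remains of this order. Todd and Ye [19] proved polynomial worst-case lower bounds for a class of long-step methods. Smoothed analysis [18], in which arbitrary data are slightly perturbed, controls the condition number in the iteration bound [5] but leaves the square root in place. Mizuno, Todd and Ye [10] anticipated logarithmic growth by treating the subspace in each Newton system as random. That argument is heuristic, because the subspace depends on the data through the iterates.

We prove the following two bounds, each with failure probability at most $p$.

- Under Assumption 2, realizations of (2) satisfying Condition 1 are solved to accuracy $\varepsilon$ in $O(\sigma^{-1}\log^{3/2}(T/(\sigma\varepsilon p)))$ Newton steps for fixed $\nu$ and $\gamma$. No feasible starting point is needed (Theorem 1).
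- Under Assumption 1, problem (1) is solved to accuracy $\varepsilon$ in $O\big((w\sigma^{-1}\log(wT/(\varepsilon p)))^{10}\big)$ Newton steps (Theorem 2).

To our knowledge, these are the first smoothed iteration bounds for banded problems that are polylogarithmic in the size. They allow arbitrary mean data, and the noise preserves the sparsity of the constraints.

The main step is to show that distant stages hardly interact in the Newton system. Such decay is known for well-conditioned band matrices [2], [3] and for nonlinear programs under uniform regularity conditions [17]. These results do not apply directly, since the Newton matrices become arbitrarily ill-conditioned along the central path.

For (2), we use the central point itself as an integration variable. The Jacobian of this substitution cancels the determinant in the denominator of an estimate for the Newton projector. Deforming the data in two opposite directions then gives the decay. This last device comes from statistical mechanics [14], and related deformations have been used for random band matrices [1], [16]. For (1), we compare noise fluctuations with boundary effects, following the idea of Imry and Ma [7].

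Section 2 describes the algorithms and analyzes one Newton step. Section 3 proves the decay estimate for (2), and Section 4 derives the iteration bound. Section 5 treats the minimax problem. Section 6 states the limits of the results.

# 2 Description of the method

For a standard self-concordant function $\psi$ with positive definite Hessian, write $\|h\|_x=(h^\top\nabla^2\psi(x)h)^{1/2}$ and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts from [12, Chapter 4]. If $\|h\|_x<1$, then $x+h$ lies in the domain and

$$(1-\|h\|_x)^2\,\nabla^2\psi(x)\preceq\nabla^2\psi(x+h)\preceq(1-\|h\|_x)^{-2}\,\nabla^2\psi(x). \tag{3}$$

Whenever $x$ and $x+h$ lie in the domain,

$$(\nabla\psi(x+h)-\nabla\psi(x))^\top h\ge\frac{\|h\|_x^2}{1+\|h\|_x}. \tag{4}$$

A $\nu$-self-concordant barrier $\varphi$ satisfies, for all $x'$ in the closure of its domain,

$$\|\nabla\varphi(x)\|_x^*\le\sqrt\nu,\qquad \nabla\varphi(x)^\top(x'-x)\le\nu. \tag{5}$$

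A *centering problem* $(\psi,\mathcal L)$ is the minimization of $\psi(x)=\sum_{t=1}^T\psi_t(x_t)$ over an affine set $\mathcal L$. Here the $\psi_t$ are self-concordant with positive definite Hessians, and a minimizer $\hat x$ is assumed to exist. The *Newton iterate* of $x$ minimizes over $\mathcal L$ the second-order Taylor polynomial of $\psi$ at $x$.

Let $H=\nabla^2\psi(\hat x)=\operatorname{diag}(H_t)$. The *Newton projector* $P$ is the orthogonal projector onto $H^{1/2}(\mathcal L-\hat x)$. For an integer $\ell\ge1$, we call the problem *$\ell$-local* if the blocks of $P$ satisfy

$$\|P_{st}\|\le T^{-2}\quad\text{whenever } |s-t|>\ell .$$

Let $|v|$ be the largest Euclidean norm of a restriction of $v$ to at most $\ell$ consecutive stages. The *neighborhood* of the problem is

$$\mathcal N=\{x:\ |H^{1/2}(x-\hat x)|\le\rho\},\qquad\rho=1/200 .$$

By (3), it lies in the domain of $\psi$. The next lemma replaces $\sqrt T$ by $\sqrt\ell$ in the short-step analysis.

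**Lemma 1.** *Let $(\psi,\mathcal L)$ be $\ell$-local. Let $(\check\psi,\mathcal L+v)$ be another centering problem, with neighborhood $\check{\mathcal N}$ and $\operatorname{dom}\check\psi\supset\operatorname{dom}\psi$. Put $\beta=\rho/(14\sqrt\ell)$. Assume that on $\mathcal N$, for all $t$,*

$$\|H_t^{1/2}v_t\|\le\beta,\qquad\|H_t^{-1/2}(\nabla\check\psi_t-\nabla\psi_t)\|\le\beta,\qquad\nabla^2\psi\preceq2\nabla^2\check\psi. \tag{6}$$

*Then every $x\in\check{\mathcal N}$ lies in $\operatorname{dom}\psi$, and its Newton iterate for $(\psi,\mathcal L)$ lies in $\mathcal N$.*

**Proof.** Change coordinates within the stages so that $H=I$.

(a) Fix at most $\ell$ consecutive stages and a vector $u$. The part of $u$ within distance $\ell$ of these stages has norm at most $\sqrt3|u|$. The remaining part contributes at most $T^2T^{-2}|u|$ to $Pu$ on these stages. Hence $|Pu|\le3|u|$.

(b) Write $\nabla\psi(\hat x+e)=\nabla\psi(\hat x)+e+r(e)$. Integrating (3) gives $|r(e)|\le2|e|^2$ for $|e|\le1/2$. Put $q(e)=(\nabla\check\psi-\nabla\psi)(\hat x+e)$. By (6), the continuous map

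$$e\mapsto(I-P)v-P(r(e)+q(e))$$

has values of norm at most $7\rho/14+6\rho^2\le\rho$ on the ball $|e|\le\rho$. By Brouwer's theorem it has a fixed point. At this point, $\hat x+e\in\mathcal L+v$ and $P\nabla\check\psi(\hat x+e)=0$. Thus the minimizer $\check x$ of the second problem satisfies $|\check x-\hat x|\le\rho$.

(c) Let $x\in\check{\mathcal N}$ and $e=x-\hat x$. By (3) and (6), $|x-\check x|\le2\rho$, so $|e|\le3\rho$. Consequently $x\in\operatorname{dom}\psi$ and $\nabla^2\psi(x)=I+\Delta$, where $\Delta$ is block diagonal and $\|\Delta\|\le9\rho$. The error $e^+$ of the Newton iterate satisfies

$$e^+=-P\big(r(e)+\Delta(e^+-e)\big).$$

Therefore $|e^+|\le135\rho^2/(1-27\rho)\le\rho$. $\square$

For (2), put $\varphi=\sum_t\varphi_t$ and let $\eta\ge0$ be the reciprocal of the barrier parameter. We use the centering problems

$$\psi(x)=\eta c^\top x+\varphi(x),\qquad\mathcal L=\{x:\ Ax=Ax^0+\kappa(b-Ax^0)\},\qquad\kappa=\min(1,\eta). \tag{7}$$

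Condition 1 implies that $A$ has full row rank and $b\in A(\operatorname{int}X)$. Thus (7) has a minimizer for every $\eta$. For $\eta=0$ this minimizer is $x^0$.

**Algorithm 1** (staircase programs).

**Data:** Accuracy $\varepsilon$ and a step parameter $\theta$ such that $1/\theta$ is a positive integer.

**Step 1:** *Initiation.* Set $x:=x^0$ and $\eta:=0$.

**Step 2:** *Termination.* If $\eta\ge2T\nu/\varepsilon$, return $x$.

**Step 3:** *Parameter update.* Set $\eta:=\eta+\theta\max(1,\eta)$.

**Step 4:** *Newton step.* Replace $x$ by its Newton iterate for (7). Go to Step 2.

For (1), let $F^*$ be the optimal value. For a level $z>F^*$, put

$$\psi_t(x_t,x_{t+1})=-\sum_{i\in I_t}\log(z-f_i(x))-\sum_{\zeta}\log(1-\zeta^2), \tag{8}$$

where $\zeta$ runs over the components of $x_t$ and $x_{t+1}$. Let $Zx$ be the vector whose $t$-th block is $(x_t,x_{t+1})$. With $\mathcal L=\operatorname{range}Z$, the functions (8) define a centering problem. We identify $x$ with $Zx$ and denote the minimizer by $x(z)$.

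Apart from the box terms, $x(z)$ is the logarithmic barrier path of [9]. There, the equation $\mu\sum_i(z-f_i)^{-1}=1$ determines $z$ from the barrier parameter $\mu$. We update $z$ directly, as in the method of centers [6], [15].

**Algorithm 2** (minimax problems).

**Data:** Accuracy $\varepsilon$ and a step parameter $0<\theta\le1/2$.

**Step 1:** *Initiation.* Set $x:=0$ and $z:=F(0)+1000m$.

**Step 2:** *Termination.* If $z-F(x)\le\varepsilon/(12wT)$, return $x$.

**Step 3:** *Level update.* Set $z:=z-\theta(z-F(x))$.

**Step 4:** *Newton step.* Replace $x$ by its Newton iterate for (8). Go to Step 2.

In both algorithms, an iteration solves one block tridiagonal system.

# 3 Decay of the Newton projector

Let Assumption 2 hold. Since $X_t$ lies in the unit ball and contains its unit Dikin ellipsoids, $\nabla^2\varphi_t\succeq I$. For $\eta>0$, the minimizer $x$ of (7) and its multiplier $y$ are characterized by

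$$b=A\xi,\qquad c=A^\top y-\frac1\eta\nabla\varphi(x),\qquad\text{where}\quad\xi=x^0+\frac{x-x^0}\kappa. \tag{9}$$

We first bound $\xi$ and $y$ independently of $T$ and $\eta$. Set

$$R=4\cdot10^5\,\nu^2\gamma^{-11}.$$

**Lemma 2.** *If Condition 1 holds, then $\|\xi_t\|\le R$ and $\|y_t\|\le R$ for all $t$ and all $\eta>0$.*

**Proof.** Choose $x'\in X$ with $(Ax'-b)_t=\gamma y_t/\|y_t\|$, interpreted as zero if $y_t=0$. Put $h=x'-\xi$ and $x''=x^0+\kappa(x'-x^0)\in X$. Then $x''-x=\kappa h$ and $y_t^\top(Ah)_t=\gamma\|y_t\|$.

(a) We claim that

$$(A^\top y)_t^\top h_t+\tfrac12\|h_t\|^2\le K:=56\nu\gamma^{-4}. \tag{10}$$

If $\eta\ge\gamma/4$, then $\|h_t\|\le2/\kappa\le8/\gamma$. By (5) and (9), the left-hand side is at most $8/\gamma+16\nu/\gamma^2+32/\gamma^2\le K$.

If $\eta<\gamma/4$, then $\kappa=\eta$ and $\|x''_t-x_t^0\|\le2\eta<\gamma/2$. By (3), the Hessian is at most $4\gamma^{-2}I$ on the segment between these points. Hence $\|\nabla\varphi_t(x_t'')\|\le8\eta/\gamma^2$. Since $\nabla^2\varphi_t\succeq I$,

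$$\nabla\varphi_t(x_t)^\top h_t\le\nabla\varphi_t(x''_t)^\top h_t-\eta\|h_t\|^2 .$$

The left-hand side of (10) is therefore at most $9\gamma^{-2}\|h_t\|-\frac12\|h_t\|^2\le K$.

(b) Put $\bar h=\max(1,\max_t\|h_t\|)$ and $a=\gamma/(2\bar h)$. Fix $s$ and let $\chi_t=(1+a)^{-|t-s|}$. Then $|\chi_{t+1}-\chi_t|\le a\chi_t$ and $\sum_t\chi_t\le5\bar h/\gamma$. Moreover,

$$\sum_{t\le T}\chi_t(A^\top y)_t^\top h_t=\sum_{t<T}\Big(\chi_t\gamma\|y_t\|+(\chi_{t+1}-\chi_t)y_t^\top C_th_{t+1}\Big)\ge\frac\gamma2\sum_{t<T}\chi_t\|y_t\|.$$

Summing (10) with the weights $\chi_t$, and putting $y_T=0$, gives

$$\gamma\|y_s\|+\|h_s\|^2\le10K\bar h/\gamma .$$

As $s$ is arbitrary, $\bar h\le10K/\gamma$. Thus $\|y_s\|\le100K^2/\gamma^3\le R$ and $\|\xi_s\|\le1+\bar h\le R$. $\square$

The decay rate in the next lemma does not depend on $\eta$, so the ill-conditioning near the solution does not affect it.

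**Lemma 3.** *Fix $\eta>0$. Let $\mathcal R$ be the event that Condition 1 holds, and let $P$ be the Newton projector of (7). For all $s<t$,*

$$\mathsf E\big[\mathbf 1_{\mathcal R}\|P_{ts}\|\big]\le\exp\Big(-\frac{\sigma^2(t-s)}{20R^2}\Big).$$

**Proof.** (a) *Change of variables.* Let $\Omega$ be the open set of triples $\omega=(C,x,y)$ such that $C=(C_j)$ has the prescribed pattern, $A$ has full row rank, and $x\in\operatorname{int}X$. Equations (9) define a continuously differentiable map $\Gamma(\omega)=(C,b,c)$. It is injective, because the minimizer and the multiplier are unique. Its image contains $\mathcal R$.

With $H=\nabla^2\varphi(x)$, the absolute Jacobian of $\Gamma$ is

$$\left|\det\begin{bmatrix}A/\kappa&0\\-H/\eta&A^\top\end{bmatrix}\right|=k\det(H)\,J(\omega),\qquad J(\omega)=\det(AH^{-1}A^\top),$$

where $k>0$ does not depend on $\omega$. Let $g$ be the Gaussian density of the data and put

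$$q(\omega)=k\det(H)\,J(\omega)\,g(\Gamma(\omega)).$$

Then $\int_\Omega q\le1$, and the required expectation equals $\int_{\Gamma^{-1}(\mathcal R)}\|P_{ts}\|\,q$.

(b) *Estimate by determinants.* Let $\alpha=\sigma^2/(10R^2)$. Obtain $\omega_\pm$ from $\omega$ by multiplying $C_s,\dots,C_{t-1}$ by $e^{\pm\alpha}$, while keeping $x$ and $y$ fixed.

Put $\pi_j=\alpha\min(\max(j-s,0),t-s)$. Let the diagonal matrices $W$ and $\tilde W$ multiply the $j$-th block of variables and of equations, respectively, by $e^{\pi_j}$. The modified constraint matrices are

$$A_\pm=\tilde W^{\mp1}AW^{\pm1}.$$

In particular, $\omega\mapsto\omega_\pm$ are mutually inverse linear bijections of $\Omega$.

Let the columns of $Q$ be an orthonormal basis of the range of $H^{-1/2}A^\top$, so that $P=I-QQ^\top$. Put $S_\pm=Q^\top W^{\pm2}Q$. Since $W$ commutes with $H$,

$$\frac{J(\omega_+)J(\omega_-)}{J(\omega)^2}=\det(S_+S_-).$$

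The Gram matrix of $[WQ,\ W^{-1}Q]$ is positive semidefinite, so its Schur complement gives $S_-\succeq S_+^{-1}$. Thus all eigenvalues of $S_+S_-$ are at least one. The largest equals $\|WQQ^\top W^{-1}\|^2$ and is at most their product. The $(t,s)$ block of $WQQ^\top W^{-1}$ is $-e^{\alpha(t-s)}P_{ts}$. Hence

$$J(\omega)\|P_{ts}\|\le e^{-\alpha(t-s)}\sqrt{J(\omega_+)J(\omega_-)}. \tag{11}$$

(c) *Change of the density.* By (9),

$$\Gamma(\omega_\pm)=\Gamma(\omega)+a_\pm u,\qquad a_\pm=e^{\pm\alpha}-1 .$$

The nonzero blocks of $u$ are $C_j$, $C_j\xi_{j+1}$ and $C_j^\top y_j$, in the positions of $C_j$, $b_j$ and $c_{j+1}$, for $s\le j<t$.

Let $\Gamma(\omega)\in\mathcal R$, and let $d$ be its deviation from the mean data. Measure matrix blocks in the Frobenius norm. Every block of $d$ has norm at most $2$, so Lemma 2 gives

$$\|u\|^2\le3R^2(t-s),\qquad|\langle d,u\rangle|\le6R(t-s).$$

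Both $a_++a_-$ and $(a_+^2+a_-^2)/2$ lie in $[0,1.1\alpha^2]$. Therefore

$$\log\frac{g(\Gamma(\omega))}{\sqrt{g(\Gamma(\omega_+))g(\Gamma(\omega_-))}}=\frac{(a_++a_-)\langle d,u\rangle+\frac12(a_+^2+a_-^2)\|u\|^2}{2\sigma^2}\le\frac{5R^2\alpha^2}{\sigma^2}(t-s)=\frac\alpha2(t-s). \tag{12}$$

(d) *Integration.* The matrix $H$ is the same at $\omega$, $\omega_+$ and $\omega_-$. By (11) and (12),

$$\|P_{ts}\|\,q(\omega)\le e^{-\alpha(t-s)/2}\sqrt{q(\omega_+)q(\omega_-)}\qquad\text{on }\Gamma^{-1}(\mathcal R).$$

The maps $\omega\mapsto\omega_\pm$ have reciprocal constant Jacobians. The Schwarz inequality therefore gives

$$\int_\Omega\sqrt{q(\omega_+)q(\omega_-)}\,d\omega\le\int_\Omega q\le1 ,$$

which completes the proof. $\square$

Condition 1 alone does not give exponential decay. Consider the minimization of $\sum_t(u_t+v_t)$ subject to

$$\zeta_{t+1}=\zeta_t+u_t-v_t,\qquad|\zeta_t|\le1,\qquad0\le u_t,v_t\le1,$$

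with logarithmic barriers. After a constant rescaling, Condition 1 holds with $\gamma$ independent of $T$. By symmetry, $\zeta=0$ along the path. As $\eta\to\infty$, the columns of $AH^{-1/2}$ belonging to $u$ and $v$ tend to zero. Thus every entry of $P$ belonging to a pair $\zeta_s,\zeta_t$ tends to $1/T$.

# 4 Number of iterations for staircase programs

In Sections 4 and 5, computations are exact and $O(\cdot)$ hides only absolute constants, unless stated otherwise.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let Assumption 2 hold, and set*

$$\Lambda=\log\frac{2T\nu}{\gamma\sigma\varepsilon p},\qquad\frac1\theta=\Big\lceil\frac{K_0R^2\sqrt\Lambda}\sigma\Big\rceil,\qquad R=4\cdot10^5\nu^2\gamma^{-11}.$$

*Outside an event of probability at most $p$, every realization satisfying Condition 1 is solved by Algorithm 1 in*

$$O\big(R^2\sigma^{-1}\Lambda^{3/2}\big)$$

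*iterations. All iterates lie in $\operatorname{int}X$. The returned point is feasible for (2), and its objective value is within $\varepsilon$ of the optimum.*

**Proof.** (a) The values $0=\eta_0<\dots<\eta_N$ used by the algorithm are deterministic. They include $1$, and $N\le4\Lambda/\theta$. Put

$$\ell=\lceil20R^2\sigma^{-2}\log(NT^4/p)\rceil .$$

Apply Lemma 3 and Markov's inequality to each of $\eta_1,\dots,\eta_N$ and each pair of stages at distance greater than $\ell$. Outside an event of probability at most $p$, Condition 1 implies that all $N$ problems (7) are $\ell$-local.

Since $\log(NT^4/p)=O(\Lambda+\log K_0)$, we have $R\theta\sqrt\ell=O(\sqrt{1+\log K_0}/K_0)$. Choose $K_0$ so large that

$$20R\theta\le\beta=\rho/(14\sqrt\ell).$$

(b) We apply Lemma 1 with $\psi$ belonging to $\eta_{k+1}$ and $\check\psi$ belonging to $\eta_k$. The Hessians of these functions coincide. Let $\hat x$ be the minimizer for $\eta_{k+1}$.

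Suppose first that $\eta_k\ge1$, so that $v=0$. By (9), the old objective differs on $\mathcal L$ only by a constant from

$$\psi(x)+\frac\theta{1+\theta}\nabla\varphi(\hat x)^\top x .$$

We may take this function as $\check\psi$, since it has the same minimizer and neighborhood. By (5), the second quantity in (6) is at most $\theta\sqrt\nu\le\beta$.

Suppose now that $\eta_k<1$, so that $\eta_{k+1}\le1$. The gradient difference is $-\theta c$, and its blocks have local dual norm at most $\theta$. We can take $v=-\theta(x'-x^0)$, where $x'$ is any feasible point of (2).

To estimate $v$, let $\hat x_t+h\in X_t$. Applying (4) to $h/2$, and (5) at the midpoint, gives

$$\|h\|_{\hat x_t}\le2\nu+2-\nabla\varphi_t(\hat x_t)^\top h .$$

By (9) and Lemma 2, $\|\nabla\varphi_t(\hat x_t)\|\le1+2R$. Hence $\|h\|_{\hat x_t}\le10R$. Using this for both $x'_t$ and $x^0_t$, we obtain $\|H_t^{1/2}v_t\|\le20R\theta\le\beta$.

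Thus (6) holds in every iteration. The starting point is the exact minimizer for $\eta_0$. By induction, every iterate lies in the corresponding neighborhood.

(c) Since $\eta_N\ge1$, the returned point $x$ satisfies $Ax=b$. Let $x^*$ solve (2), and let $\hat x$ be the last minimizer. By (5) and (9),

$$c^\top(x-x^*)=\frac{\nabla\varphi(\hat x)^\top(x^*-\hat x)+\nabla\varphi(\hat x)^\top(\hat x-x)}{\eta_N}\le\frac{T\nu+T\rho\sqrt\nu}{\eta_N}\le\varepsilon.\qquad\square$$

**Corollary 1.** *Let Assumption 2 hold, with at most $w$ variables and $w$ equations per stage. Assume that the mean data satisfy Condition 1 with norm bounds $1/2$ and margin $2\gamma$, and that*

$$\sigma\le\frac{\gamma}{2w\sqrt{2\log(6w^2T/p)}} .$$

*Then Algorithm 1 solves (2) as in Theorem 1 with probability at least $1-2p$. For fixed $w,\nu,\gamma$ and the largest admissible $\sigma$, it needs $O(\log^2(T/(\varepsilon p)))$ iterations.*

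**Proof.** With probability at least $1-p$, each of the at most $3w^2T$ random entries deviates from its mean by at most $\gamma/(2w)$. Each block then changes by at most $\gamma/2$, which gives the norm bounds. By separation, the margin in Condition 1 is equivalent to

$$\max_{x\in X}y^\top(Ax-b)\ge\gamma\sum_t\|y_t\|\quad\text{for all }y .$$

The perturbation changes the left-hand side by at most $\gamma\sum_t\|y_t\|$. Hence Condition 1 holds, and Theorem 1 applies. $\square$

# 5 Number of iterations for minimax problems

Lemma 3 does not cover (1), because Assumption 1 perturbs neither the gradients nor the coupling. We use a different property: adding a constant to a group of functions adds the same constant to their minimax value. It implies that only a few parts of the chain can be nearly critical.

Let Assumption 1 hold. In this section, put

$$\Lambda=\log\frac{6wT}{\varepsilon p},\qquad L=\Big\lceil\frac{4000w\Lambda}{\sigma^2}\Big\rceil .$$

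Divide the stages into consecutive *cells* of length $L$, the last one possibly shorter. The $j$-th *window* consists of those of the cells $j-1,j,j+1$ that exist. Let $z_j\le F^*$ be the minimax value, over the box, of the functions in this window. We call the cell $j$ *critical* if $z_j>F^*-12/L$.

**Lemma 4.** *With probability at least $1-p$, there are at most $24\Lambda$ critical cells.*

**Proof.** Fix a residue class of $j$ modulo $3$. Its windows contain disjoint sets of functions. We may assume that the class has more than $\Lambda$ members.

Condition on the deviations of the $g_i$ from their averages over these windows. The averages are independent of the deviations. Thus the $z_j$ become independent normal variables with standard deviations $\sigma_j\ge\sigma/\sqrt{3wL}$. In particular,

$$\frac{12}{L\sigma_j}\le\frac1{3\sqrt\Lambda}.$$

Choose $a$ with $\sum_j\Pr(z_j>a)=\Lambda$. Then $\Pr(\max_jz_j\le a)\le e^{-\Lambda}$.

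Let $G$ be the standard normal tail function. It satisfies $-G'(u)/G(u)\le\max(u,0)+1$. Let $0\le h\le1/(3\sqrt\Lambda)$. If $u-h\le\sqrt{2\Lambda}$, this inequality gives $G(u-h)\le eG(u)$. Otherwise $G(u-h)\le e^{-\Lambda}\le1/T$. Hence

$$\sum_j\Pr(z_j>a-12/L)\le e\Lambda+1\le4\Lambda .$$

By the exponential Markov inequality, more than $8\Lambda$ of these independent events occur with probability at most $e^{4(e-1)\Lambda-8\Lambda}\le e^{-\Lambda}$.

If $\max_jz_j>a$, then $F^*>a$, and every critical cell of the class satisfies $z_j>a-12/L$. Summing over the three classes bounds the failure probability by $6e^{-\Lambda}\le p$. $\square$

**Lemma 5.** *Assume that there are at most $24\Lambda$ critical cells. There are deterministic numbers $\ell,S=O(w^3\Lambda^3\sigma^{-4})$ with the following property. Whenever $\delta=z-F^*\ge\varepsilon/(24wT)$, the problem (8) is $\ell$-local and*

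$$z-F(x(z))\ge\delta/S . \tag{13}$$

*Moreover, $z-F(x(z))\ge\delta/(6wT)$ for every $\delta>0$.*

**Proof.** Put $x=x(z)$, $s_i=z-f_i(x)$ and $U_t=\sum_{i\in I_t}1/s_i$.

(a) Let $x'$ lie in the box, let $\chi_1,\dots,\chi_{T+1}\ge0$, and put $d_t=\chi_t(x'_t-x_t)$. For $i\in I_t$, convexity and the gradient bound give

$$\nabla f_i(x)^\top d\le\chi_t\big(s_i-(z-f_i(x'))\big)+2|\chi_{t+1}-\chi_t| .$$

Each box term of the block $t$ has derivative at most $\chi_t$ in the direction $d$, and occurs in at most two of the functions (8). The total derivative vanishes at $x$. Thus

$$\sum_{t\le T}\chi_t\sum_{i\in I_t}\frac{z-f_i(x')}{s_i}\le3w\sum_{t\le T+1}\chi_t+2\sum_{t\le T}|\chi_{t+1}-\chi_t|\,U_t . \tag{14}$$

Taking $\chi\equiv1$ and a solution $x'$ of (1) gives $\sum_tU_t\le6wT/\delta$. This proves the last assertion.

(b) Let $V_j$ be the sum of $U_t$ over the cell $j$, with $V_j=0$ for nonexistent cells. Suppose that $j$ is not critical. Take $x'$ attaining $z_j$, and let

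$$\chi_t=\max\big(0,\,1-\operatorname{dist}(t,\text{cell }j)/L\big).$$

Then (14) gives

$$\frac{12}LV_j\le6wL+\frac2L(V_{j-1}+V_j+V_{j+1}),$$

so that $V_j\le\frac12wL^2+\frac12\max(V_{j-1},V_j,V_{j+1})$.

Put $q=\lceil4\Lambda\rceil$. By (a) and the lower bound on $\delta$, every $V_j$ is at most $4e^{2\Lambda}\le2^q$. If the cell $j$ has distance at least $q$ from all critical cells, iterating the last inequality $q$ times yields

$$V_j\le wL^2+1\le U:=2wL^2 .$$

Consequently, $U_t\le U$ for all but at most $K:=48\Lambda qL$ stages.

(c) Fix a stage $t$. Let $a<t$ be the last stage with $U_a\le U$, or $a=0$ if there is none. Let $b\ge t$ be the first stage with $U_b\le U$, or $b=T+1$ if there is none. Then $b-a\le K+1$. Apply (14) with a solution $x'$ of (1) and with $\chi$ the indicator of $\{a+1,\dots,b\}$. This gives

$$\delta U_t\le S:=3w(K+1)+4U,$$

which proves (13).

(d) Call the stage $t$ *good* if those of $U_{t-1},U_t,U_{t+1}$ that exist are at most $U$. At most $3K$ stages are not good.

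Let $t$ be good and let $\zeta$ be a component of $x_t$ or $x_{t+1}$. Stationarity gives $|\zeta|/(1-\zeta^2)\le U$, and hence $1/(1-\zeta^2)\le2U$. The second derivative of its box term is thus at most $16U^2$. Assumption 1 also gives $\|\nabla f_i\|\le1$ and $\nabla^2f_i\preceq2I$. Therefore $H_t\preceq25U^2I$ on good stages, while $H_t\succeq I$ on all stages.

(e) We use the conjugation of Combes and Thomas [2]. Put $\alpha=1/(40U)$ and $\pi_1=0$. Let $\pi_{t+1}-\pi_t$ equal $\alpha$ if $t$ is good, and zero otherwise. Let $W$ and $\tilde W$ multiply the $t$-th blocks of $Zx$ and $x$, respectively, by $e^{\pi_t}$. Set

$$M=H^{1/2}Z,\qquad M_\pm=W^{\pm1}M\tilde W^{\mp1}.$$

The $t$-th block of $M_\pm u$ is $H_t^{1/2}\big(u_t,\ e^{\mp(\pi_{t+1}-\pi_t)}u_{t+1}\big)$. By (d),

$$\|(M_\pm-M)u\|\le10U\alpha\|u\|\le\tfrac14\|Mu\| .$$

Thus both matrices $N_\pm=M_\pm(M^\top M)^{-1/2}$ lie within $1/4$ of the same isometry, and $\|N_-^\top N_+-I\|\le9/16$. It follows that

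$$\|WPW^{-1}\|=\|N_+(N_-^\top N_+)^{-1}N_-^\top\|\le4 .$$

For $s<t$, this gives $\|P_{ts}\|\le4e^{-\alpha(t-s-3K)}$. The problem is therefore $\ell$-local with $\ell=\lceil3K+40U\log(4T^2)\rceil$. The stated orders of $\ell$ and $S$ follow from $L=O(w\Lambda\sigma^{-2})$. $\square$

**Theorem 2.** *There is an absolute constant $\theta_0>0$ with the following property. Let Assumption 1 hold, and set*

$$\Lambda=\log\frac{6wT}{\varepsilon p},\qquad\theta=\theta_0\Big(\frac{\sigma}{w\Lambda}\Big)^6 .$$

*With probability at least $1-p$, Algorithm 2 is well defined and stops after*

$$O\big((w\Lambda/\sigma)^{10}\big)$$

*iterations at a point of the box with $F(x)\le F^*+\varepsilon$.*

**Proof.** We work on the event of Lemma 4, with $\ell$ and $S$ from Lemma 5. For a sufficiently small $\theta_0$,

$$8w\theta S\le\beta=\rho/(14\sqrt\ell).$$

(a) At the starting point, the box terms have zero gradient and all slacks are at least $1000m$. Since $Z^\top\nabla^2\psi\,Z\succeq I$, the Newton decrement is at most $10^{-3}$. By (3) and (4), the starting point lies in the neighborhood of the initial problem.

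At any point of a neighborhood, each slack is at least half of its value at the minimizer. Indeed, $f_i$ is quadratic, so it differs from its value at the minimizer by at most $s_i(\rho+\rho^2/2)$.

(b) Suppose that $x$ lies in the neighborhood for the level $z$ and that the algorithm does not stop. Let $z^+$ be the new level, and put $\delta=z-F^*$ and $\delta^+=z^+-F^*$. Since

$$\delta\ge z-F(x)>\varepsilon/(12wT),$$

we have $z-z^+\le\theta\delta$ and $\delta^+\ge\delta/2$. Lemma 5 thus applies at both levels.

Let $\psi$ belong to $z^+$ and $\check\psi$ to $z$, and take $v=0$. On the new neighborhood, every slack $s_i=z^+-f_i$ is at least $\delta^+/(2S)$. Hence $(z-z^+)/s_i\le4\theta S$, and

$$\nabla^2\psi\preceq(1+4\theta S)^2\nabla^2\check\psi\preceq2\nabla^2\check\psi .$$

Furthermore,

$$\nabla\psi_t-\nabla\check\psi_t=\sum_{i\in I_t}\frac{z-z^+}{s_i+z-z^+}\cdot\frac{\nabla f_i}{s_i}.$$

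Each vector $\nabla f_i/s_i$ has local dual norm at most one at the point of evaluation. By (3), its dual norm at the minimizer is at most two. The second quantity in (6) is therefore at most $8w\theta S\le\beta$. By Lemma 1, the next iterate lies in the new neighborhood.

(c) By (a) and (13), every iteration satisfies $\delta^+\le(1-\theta/(2S))\delta$. Initially $\delta\le1000m+1$, and $m\le wT$. The algorithm therefore stops after

$$O(S\Lambda/\theta)=O\big((w\Lambda/\sigma)^{10}\big)$$

iterations. At termination, (a) and the last assertion of Lemma 5 give

$$F(x)-F^*<\delta\le12wT\,(z-F(x))\le\varepsilon.\qquad\square$$

# 6 Concluding remarks

As usual in smoothed analysis, the problem being solved is the perturbed one. The accuracy $\varepsilon$ can be far smaller than $\sigma$, since it enters only through logarithms. The dependence on $1/\sigma$ is polynomial, however. For fixed $\nu$ and $\gamma$, Theorem 1 improves the classical bound only when $\sigma$ exceeds $T^{-1/2}$ by a logarithmic factor.

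The constants and the exponents of $\nu$, $\gamma$ and $w$ have not been optimized, so the theorems do not supply practical step parameters. They also do not cover the nonconvex, unperturbed test problems of [9] or the predictor-corrector rules [11] used in most software. What they establish is that, for the two perturbed convex classes considered, full Newton steps can follow the central path with an iteration count polylogarithmic in the number of stages.
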